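# A sharp 1/g threshold for long-only group risk parity with nonnegative covariances

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the group risk parity problem with bounds on the weights, which Bai and Scheinberg treat as a second-order least-squares problem. We measure a portfolio by the ratio ρ of its smallest group risk contribution to the average one, so that ρ = 1 means parity. Assume that positions are long-only, the covariance matrix is positive definite and entrywise nonnegative, and groups have at most g assets. We show that one second-order cone program attains at least 1/g of the optimal ratio ρ\*. If ρ\* < 1/g, the sum-of-squares relaxation of degree four certifies that parity is impossible. Both statements are sharp for every fixed g ≥ 2 when the number of groups is unrestricted. For every ε ∈ (0, 1/4], it is NP-hard to distinguish ρ\* = 1 from ρ\* ≤ 1/g + ε, and some instances of the second kind need certificates of degree linear in the number of assets. If negative covariances are allowed, no positive factor is achievable in polynomial time unless P = NP, even for groups of at most two assets.

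**Keywords:** Group risk parity, second-order least squares, sum of squares, second-order cone programming, hardness of approximation.

## 1 Introduction

A common way to diversify a portfolio is to ask that all of its sectors contribute equally to its variance. Let $\Sigma\in\mathbb R^{n\times n}$ be a positive definite covariance matrix and let $\mathcal G_1,\dots,\mathcal G_l$ partition the assets. The risk of group $j$ and the average risk are

$$R_j(x)=\sum_{i\in\mathcal G_j}x_i(\Sigma x)_i,\qquad \theta(x)=\frac1l\,x^T\Sigma x .$$

Bounds on the weights may rule out parity. Bai, Scheinberg and Tütüncü [4] therefore proposed the least-squares model

$$\min_{x\in\mathcal X}F(x)=\sum_{j=1}^l\big(R_j(x)-\theta(x)\big)^2,\qquad \mathcal X=\Big\{x:\ a_i\le x_i\le b_i,\ \sum_i x_i=1\Big\},\tag{1.1}$$

written here with their free variable $\theta$ eliminated. Throughout, $\mathcal X$ is nonempty and $a_i\ge0$.

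Bai and Scheinberg [3] develop alternating direction methods for a class of problems containing (1.1) and prove convergence to stationary points. The methods reach global minima in their experiments, which include a group instance with 482 assets. They also propose sum-of-squares (SOS) relaxations, since a positive lower bound on $F$ proves that parity is impossible. We ask how much of this success can be guaranteed, by these or any other efficient methods.

To state the answer, define

$$\rho(x)=\frac{\min_jR_j(x)}{\theta(x)},\qquad \rho^*=\max_{x\in\mathcal X}\rho(x).\tag{1.2}$$

Every group carries at least the fraction $\rho(x)$ of its equal share of risk. We have $\rho(x)\le1$, with equality exactly when $F(x)=0$. Local optimality in (1.1) gives no control over $\rho$.

**Example 1.1.** Take three singleton groups, bounds $[0,1]$, and $\Sigma=vv^T+\mathrm{Diag}(0,1,1)$ with $v=(1,5,5)^T$. A parity portfolio exists [14]. At $x=(1,0,0)$ we have $\nabla F=(8,10,10)/3$. Hence $x$ is a strict local minimum, although $\rho(x)=0$.

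For entrywise nonnegative $\Sigma$ and groups of at most $g$ assets, we show that the best possible guarantee is $1/g$.

- A second-order cone program finds $x\in\mathcal X$ with $\rho(x)\ge\rho^*/g$ (Theorem 2.1). For fixed $g\ge2$, reaching $\rho(x)>1/g+\epsilon$ is NP-hard, even when parity is feasible (Theorem 4.1).
- If $\rho^*<1/g$, the SOS bound of degree four is positive (Theorem 2.2). For fixed $g\ge2$, there are instances with $\rho^*\le1/g+\epsilon$ whose SOS bound remains zero up to degree $\Omega(n)$ (Theorem 4.2).

The hard instances have a growing number of groups, the same bounds for all assets, and a condition number bounded in terms of $g$ and $\epsilon$. They also exhibit a constant gap in the normalized objective $F/(l\theta^2)$, so they limit what can be achieved for (1.1) itself.

The closest earlier results concern singleton groups. Long-only parity is then a convex problem [14], and Mausser and Romanko [15] formulate it with second-order cones. Cesarone and Tardella [6] study the related problem of bounding all contributions from above. Quartic minimization over a box is known to be hard under strong structural restrictions [7], but such results do not apply to (1.1), whose residuals all come from one positive definite matrix. We know of no earlier approximation guarantee, hardness result or degree lower bound for the group model with bounds.

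Section 2 proves the two guarantees. Section 3 constructs the hard instances, and Section 4 derives the lower bounds from them. Section 5 shows that negative covariances, a two-sided measure of imbalance, and exact feasibility each make the problem intractable for groups of at most two assets. Section 6 concludes.

## 2 Relaxations and their guarantees

### 2.1 Notations and preliminaries

Let $\mathcal P_d$ be the cone of polynomials

$$\sum_J s_J\prod_{f\in J}f+r\cdot\Big(\sum_ix_i-1\Big).\tag{2.1}$$

Here $J$ ranges over subsets of the $2n$ functions $x_i-a_i$ and $b_i-x_i$, each $s_J$ is SOS, $r$ is any polynomial, and every term has degree at most $d$. The Schmüdgen-type bound of [3, (5.6)] is

$$\gamma_d=\sup\{\gamma:\ F-\gamma\in\mathcal P_d\}.$$

For $d\ge4$ we have $0\le\gamma_d\le\min_{\mathcal X}F$. The Putinar, DSOS and SDSOS relaxations discussed in [3] use subcones of $\mathcal P_d$, so their values are at most $\gamma_d$.

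Since $x_i=(x_i-a_i)+a_i$, every monomial $x^\alpha$ of degree at most $d$ belongs to $\mathcal P_d$. So does $1-x^\alpha$, because $(\sum_ix_i)^{|\alpha|}-x^\alpha$ has nonnegative coefficients. Hence $1$ is an interior point of $\mathcal P_d$ in the space of polynomials of degree at most $d$.

**Assumption 2.1.** All entries of $\Sigma$ are nonnegative, and $|\mathcal G_j|\le g$ for all $j$.

### 2.2 A second-order cone relaxation

Under Assumption 2.1, the functions

$$h_j(x)=\sum_{i\in\mathcal G_j}\sqrt{x_i(\Sigma x)_i}$$

are concave and positively homogeneous on $\mathbb R^n_+$. Define

$$\nu=\max_{x\in\mathcal X}\ \min_j\frac{h_j(x)^2}{\theta(x)}.\tag{2.2}$$

By homogeneity, a maximizer $\hat x$ is obtained by normalizing a solution $z$ of

$$\begin{array}{ll}\min_{z\ge0,\,t}&z^T\Sigma z\\ \text{s.t.}&t_i^2\le z_i(\Sigma z)_i,\quad a_i\sum_kz_k\le z_i\le b_i\sum_kz_k,\quad i=1,\dots,n,\\ &\sum_{i\in\mathcal G_j}t_i\ge1,\quad j=1,\dots,l.\end{array}\tag{2.3}$$

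If (2.3) is infeasible, then $\nu=0$ and any $\hat x\in\mathcal X$ is a maximizer. The hyperbolic constraints are those used for single assets in [15].

**Theorem 2.1.** *Under Assumption 2.1, $\rho^*\le\nu\le g\,\rho(\hat x)$.*

*Proof.* The numbers $x_i(\Sigma x)_i$ are nonnegative, so $R_j\le h_j^2\le gR_j$ on $\mathcal X$. Apply the first inequality at a maximizer of $\rho$ and the second at $\hat x$. □

For rational data, (2.2) can be solved to any prescribed additive accuracy in polynomial time. It suffices to bisect on $\nu'$ and maximize the concave function $\min_jh_j-\sqrt{\nu'\theta}$ over $\mathcal X$ by the ellipsoid method.

### 2.3 The SOS relaxation of degree four

The inequality $\nu<1$ excludes parity. Although it involves square roots, the lowest level of the SOS hierarchy detects it.

**Theorem 2.2.** *Let Assumption 2.1 hold. If $\nu<1$, and in particular if $\rho^*<1/g$, then $\gamma_4>0$.*

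*Proof.* Put $e_j=R_j-\theta$ and

$$\mathcal C=\mathcal P_3+\Big\{\sum_ju_je_j:\ u_j\text{ affine}\Big\}.$$

We first show that $-1\in\mathcal C$. Suppose not. Since $1$ is interior to the convex cone $\mathcal C$, there is a linear functional $\mathcal L$ that is nonnegative on $\mathcal C$ and has $\mathcal L(1)=1$. It vanishes on every subspace contained in $\mathcal C$.

For small $c>0$ the form $\theta-c(\sum_ix_i)^2$ is SOS, so $\mathcal L(\theta)>0$. Define $\bar x_i=\mathcal L(\theta x_i)/\mathcal L(\theta)$. As $\theta$ is SOS, $\bar x\in\mathcal X$. Consider the linear form

$$t(x)=\frac{\bar x^T\Sigma x}{l\sqrt{\theta(\bar x)}}.$$

It satisfies $t(\bar x)=\sqrt{\theta(\bar x)}$, and $\theta-t^2$ is SOS by the Cauchy–Schwarz inequality.

Fix a group $j$ and numbers $c_i>0$ for $i\in\mathcal G_j$. Let $p_i=c_ix_i$, $q_i=(\Sigma x)_i/c_i$, $P=\sum_ip_i$ and $Q=\sum_iq_i$, with sums over $\mathcal G_j$. Since $R_j=\sum_ip_iq_i$, expansion gives

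$$\theta\,(P+Q-2t)+(P-2t)\,e_j=\sum_iq_i(p_i-t)^2+\sum_{i\ne k}p_ip_kq_k+Q\,(\theta-t^2).\tag{2.4}$$

The forms $p_i$ and $q_i$ have nonnegative coefficients, so the right-hand side lies in $\mathcal P_3$. Applying $\mathcal L$ yields $P(\bar x)+Q(\bar x)\ge2\sqrt{\theta(\bar x)}$. Taking the infimum over the $c_i$ gives $h_j(\bar x)\ge\sqrt{\theta(\bar x)}$. This holds for all $j$, contradicting $\nu<1$.

We can therefore write $-1=s+\sum_ju_je_j$ with $s\in\mathcal P_3$. Choose $C>0$ with $C-\sum_ju_j^2\in\mathcal P_2$. Then

$$F-\frac1C=\sum_j\Big(e_j+\frac{u_j}C\Big)^2+\frac{2s}C+\frac1{C^2}\Big(C-\sum_ju_j^2\Big)\in\mathcal P_4 .$$

Finally, $\rho^*<1/g$ implies $\nu<1$ by Theorem 2.1. □

## 3 A family of hard instances

Theorem 2.1 loses the factor $g$ when the risk of a group is spread evenly over its assets. We construct instances in which avoiding this loss requires solving a labeling problem.

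### 3.1 Label cover

A *label cover instance* consists of a bipartite graph $(\mathcal U,\mathcal V,E)$ and a map $\pi_e:[A]\to[B]$ for each edge, where $[A]=\{1,\dots,A\}$. We require all vertices of $\mathcal U$ to have the same degree $k$.

Given $\sigma:\mathcal V\to[B]$, let $\mathrm{agr}_\sigma(u,\alpha)$ be the fraction of edges $e=(u,v)$ at $u$ with $\pi_e(\alpha)=\sigma(v)$. We say that $\sigma$ *satisfies* $u$ if $\mathrm{agr}_\sigma(u,\alpha)=1$ for some $\alpha$. The instance is *satisfiable* if some $\sigma$ satisfies every $u$. It is *$\eta$-sound* if

$$\#\{(u,\alpha):\ \mathrm{agr}_\sigma(u,\alpha)\ge\eta\}\le\eta\,|\mathcal U|\qquad\text{for every }\sigma.\tag{3.1}$$

Below we test labels against partitions of $[B]$. This use of partitions is in the spirit of Feige's reduction to set cover [8].

### 3.2 The construction

Fix $g\ge2$ and $\epsilon\in(0,1/4]$. Choose an integer $m$ such that $\delta=4/m\le\epsilon/10$, and put

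$$\eta=\frac{\delta^2}{3(m+3)}.\tag{3.2}$$

These parameters do not depend on $A$ or $B$. Given a label cover instance, let $K=kg^B$ and $T=K|\mathcal U|$.

We use unnormalized weights with $a\le x_i\le1$ and $\sum_ix_i=S$, where $a$ and $S$ are chosen below. Division by $S$ gives an instance of (1.1) and changes neither $\rho$ nor $F/\theta^2$.

A *filler* is a set of $g-1$ assets, each with variance $1/(4(g-1)a^2)$ and uncorrelated with all other assets. At a common weight $t\in[a,2a]$, it contributes $t^2/(4a^2)$. It can therefore raise any risk in $[0,3/4]$ to exactly $1$, using total weight at most $2(g-1)a$.

There are four kinds of groups, each of size $g$.

1. **Test groups.** There is one for each pair $\tau=(e,\chi)$ with $e\in E$ and $\chi:[B]\to[g]$, so there are $T$ in all. We denote its weights by $z_{\tau1},\dots,z_{\tau g}$.
2. **Label groups.** There is one for each $(u,\alpha,r)\in\mathcal U\times[A]\times[mK]$, so there are $L=mAT$ in all. It consists of a *label asset* with weight $x_{u\alpha r}$ and a filler.
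3. **Buffer groups.** One is assigned to each test group and each label group. It consists of an uncorrelated asset of variance $1/2$ and a filler. By continuity, it can have risk $1$ and any prescribed total weight in $[2ga,1]$.
4. **Ballast groups.** There are $2m(T+L)$ of these, each with $g$ uncorrelated assets of variance $1/(ga^2)$. The risk of such a group is at least $1$, with equality at the lower bounds.

For $\tau=(e,\chi)$, with $v$ the right endpoint of $e$, define the linear forms

$$w_{u\alpha}=\frac1K\sum_{r}x_{u\alpha r},\qquad p_v(\beta)=\frac1{\deg v}\sum_{e'=(u,v)}\ \sum_{\alpha:\,\pi_{e'}(\alpha)=\beta}w_{u\alpha},\qquad y_{\tau i}=\sum_{\beta:\,\chi(\beta)=i}p_v(\beta).$$

The covariance of the test and label assets is given by the quadratic form

$$\frac1\delta\sum_{\tau,i}(y_{\tau i}+\delta z_{\tau i})^2+\delta\sum_{\tau,i}z_{\tau i}^2+\delta\sum_{u,\alpha,r}x_{u\alpha r}^2 .\tag{3.3}$$

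Thus the risk of a test group is

$$R_\tau=\sum_{i=1}^gz_{\tau i}\,(y_{\tau i}+2\delta z_{\tau i}),\tag{3.4}$$

and a label asset contributes

$$x_{u\alpha r}\Big(\frac1\delta\sum_{\tau,i}\frac{\partial y_{\tau i}}{\partial x_{u\alpha r}}\,(y_{\tau i}+\delta z_{\tau i})+\delta x_{u\alpha r}\Big).\tag{3.5}$$

The derivatives in (3.5) are nonnegative and sum to $1$. Indeed, each of the $k$ edges $(u,v)$ at $u$ enters $g^B\deg v$ tests, with coefficient $1/(K\deg v)$ in each.

The budget is

$$S=2T+a\big[\,3gT+(L-mT)+4gL+2gm(T+L)\,\big].\tag{3.6}$$

The bracket is $T$ times a number depending only on $g,m,A$. We can therefore choose a rational $a>0$, depending only on $g,m,A$, such that

$$mAa\le\delta,\qquad ga\le1/10,\qquad S\le(2+\delta)T.$$

The matrix $\Sigma$ is entrywise nonnegative and $\Sigma\succeq\delta I$. Evaluating (3.4) and (3.5) at the all-ones vector shows that its row sums are bounded in terms of $g,m,A$. The same therefore holds for its condition number. The number of groups is $l=2(m+1)(1+mA)T$.

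### 3.3 Properties of the instances

The first lemma turns labelings into portfolios. We state it for arbitrary labelings because the SOS lower bound needs this.

**Lemma 3.1.** *There is a map $\sigma\mapsto x(\sigma)$ from labelings of $\mathcal V$ to feasible portfolios with the following properties.*

1. *Each coordinate of $x(\sigma)$ depends only on the labels of the neighbors of one vertex of $\mathcal U$.*
2. *Each $R_j(x(\sigma))-1$ is a sum of terms $x_i(\sigma)f_u(\sigma)$, where $f_u$ depends only on the labels of the neighbors of $u$ and vanishes when $\sigma$ satisfies $u$.*

*In particular, a satisfiable instance gives $\rho^*=1$.*

*Proof.* For each $u$, let $\alpha_u$ be the first label with $\mathrm{agr}_\sigma(u,\alpha_u)=1$, or the label $1$ if there is none. Set $x_{u\alpha r}=1/m$ if $\alpha=\alpha_u$, and $x_{u\alpha r}=a$ otherwise. Then $w_{u\alpha}$ equals $1$ or $ma$, respectively, and

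$$y_{\tau i}=ma\,n_{\tau i}+\frac{1-ma}{\deg v}\sum_{e'=(u,v)}\mathbf 1\big[\chi(\pi_{e'}(\alpha_u))=i\big].$$

Here the $n_{\tau i}\ge0$ do not depend on $\sigma$, and $\sum_in_{\tau i}=A$. Define

$$y^\circ_{\tau i}=ma\,n_{\tau i}+(1-ma)\,\mathbf 1\big[\chi(\sigma(v))=i\big].$$

Then $\sum_iy^\circ_{\tau i}\le1+\delta$, and $y_{\tau i}-y^\circ_{\tau i}$ is a sum of functions $f_u$ as in property 2. We choose the remaining weights so that every risk would equal $1$ if $y$ were replaced by $y^\circ$.

In test $\tau$, give asset $\chi(\sigma(v))$ weight $\zeta$ and the other assets weight $a$. With $y^\circ$ in place of $y$, expression (3.4) is increasing in $\zeta$. At $\zeta=1$ it is at least $1-ma+2\delta>1$. At $\zeta=1/2$ it is at most $(1+\delta)/2+2\delta(1/4+ga^2)<1$. Choose the $\zeta\in(1/2,1)$ at which it equals $1$. This value depends only on $\tau$ and $\sigma(v)$.

With $y^\circ$ in place of $y$, expression (3.5) lies between $0$ and

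$$\frac1m\Big(\frac{1+2\delta}\delta+\delta\Big)=\frac{(1+\delta)^2}4<\frac34 .$$

Use the filler to raise it to $1$. Only tests at neighbors of $u$ occur in (3.5), so this choice depends only on the labels of those neighbors.

Give every buffer risk $1$. Choose its weight so that a test group and its buffer together weigh $1+3ga$, and the filler of a label group and its buffer together weigh $4ga$. The required buffer weights lie in $[2ga,1]$. Put all ballast assets at weight $a$.

The label assets weigh $T+(L-mT)a$, so the total weight is (3.6). Property 1 holds by construction. Property 2 follows by subtracting from (3.4) and (3.5) the same expressions with $y^\circ$ in place of $y$. □

**Lemma 3.2.** *If the label cover instance is $\eta$-sound, then every feasible portfolio satisfies*

$$\rho(x)\le\frac1g+\epsilon\qquad\text{and}\qquad\frac{F(x)}{l\,\theta(x)^2}\ge\frac1{120(m+1)(1+mA)}.$$

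*Proof.* Let $\mathbb E$ denote the average over a uniformly random test $\tau=(e,\chi)$, with $v$ the right endpoint of $e$. Put

$$Z=\mathbb E\sum_iz_{\tau i},\qquad W=\frac1{|\mathcal U|}\sum_{u,\alpha}w_{u\alpha}=\mathbb E\|p_v\|_1 .$$

The test assets weigh $TZ$ and the label assets weigh $TW$. Hence $Z+W\le2+\delta\le3$.

Let $\sigma(v)$ maximize $p_v$. The upper bounds on the weights give $w_{u\alpha}\le m$, so (3.1) implies

$$\mathbb E\|p_v\|_\infty=\frac1{|\mathcal U|}\sum_{u,\alpha}w_{u\alpha}\,\mathrm{agr}_\sigma(u,\alpha)\le\eta W+\eta m .$$

By $\|p\|_2^2\le\|p\|_1\|p\|_\infty$, the Cauchy–Schwarz inequality and (3.2),

$$\mathbb E\|p_v\|_2\le\sqrt{W\eta(W+m)}\le\delta .$$

For fixed $v$, the values $\chi(\beta)$ are independent and uniform. Therefore

$$\mathbb E_\chi\sum_{i=1}^g\Big(y_{\tau i}-\frac{\|p_v\|_1}g\Big)^2=\Big(1-\frac1g\Big)\|p_v\|_2^2 ,$$

and it follows that $\mathbb E\max_iy_{\tau i}\le W/g+\delta$.

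By (3.4) and $z_{\tau i}\le1$, we have $R_\tau\le(\sum_iz_{\tau i})(\max_iy_{\tau i}+2\delta)$. Another application of the Cauchy–Schwarz inequality gives

$$\big(\mathbb E\sqrt{R_\tau}\big)^2\le Z\Big(\frac Wg+3\delta\Big)\le\frac{(1+\delta/2)^2}g+9\delta .$$

The ballast groups form a fraction $m/(m+1)$ of all groups, so $1/\theta\le1+\delta/4$. Hence

$$\big(\mathbb E\sqrt{R_\tau/\theta}\big)^2\le\frac1g+10\delta\le\frac1g+\epsilon,\tag{3.7}$$

which proves the first claim.

The right-hand side of (3.7) is at most $3/4$. Since $|s-1|\ge|\sqrt s-1|$ for $s\ge0$, Jensen's inequality yields

$$\mathbb E(R_\tau/\theta-1)^2\ge\big(1-\sqrt{3/4}\big)^2>\frac1{60}.$$

Thus $F\ge T\theta^2/60$, which is the second claim. □

## 4 Optimality of the threshold

### 4.1 Polynomial-time algorithms

We use the following consequence of the PCP theorem [2] and parallel repetition [16], with regularity obtained as in [8]. For every $\delta_0>0$ there are constants $A_0,B_0$ for which it is NP-hard to distinguish two kinds of left-regular label cover instances with these alphabet sizes:

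- satisfiable instances;
- instances in which every labeling of both sides has $\pi_e(\alpha_u)=\sigma(v)$ on at most a fraction $\delta_0$ of the edges.

To obtain (3.1) we apply Khot's smoothing idea [12].

**Lemma 4.1.** *For every $\eta\in(0,1)$ there are constants $A,B$ for which it is NP-hard to distinguish satisfiable instances from $\eta$-sound instances.*

*Proof.* Let $r=\lceil2/\eta\rceil$, $s=r^2$ and $\delta_0=\eta^2/r$. Start from an instance $(\mathcal U_0,\mathcal V_0,E_0)$ as above, and let $\mathcal U=\mathcal U_0^s$, with labels in $[A_0]^s$.

An edge at a tuple $u$ chooses a position and an edge of $E_0$ at the vertex in that position. Its right endpoint is the tuple obtained by replacing that vertex with its neighbor. Its map applies the original map in the chosen position and the identity elsewhere. The new instance has polynomial size and is left-regular. It is satisfiable if the original one is.

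Suppose the original instance is of the second kind, and fix $\sigma$. Fixing the chosen position and the other $s-1$ vertices partitions the edges into copies of $E_0$. Hence every labeling of $\mathcal U$ agrees with $\sigma$ on at most a fraction $\delta_0$ of the edges. Consequently, at most $(\delta_0/\eta)|\mathcal U|$ vertices have a label of agreement at least $\eta$.

Two distinct labels of $u$ have the same image on at most a fraction $1/s$ of the edges at $u$. If $r$ labels of $u$ had agreement at least $\eta$, inclusion–exclusion would give $1\ge r\eta-r^2/(2s)\ge3/2$. So the number of pairs in (3.1) is at most $r(\delta_0/\eta)|\mathcal U|=\eta|\mathcal U|$. □

**Theorem 4.1.** *For every $g\ge2$ and $\epsilon\in(0,1/4]$ there are constants $c,C>0$ such that it is NP-hard to distinguish the following cases of (1.1):*

1. *$\mathcal X$ contains a parity portfolio.*
2. *Every $x\in\mathcal X$ has $\rho(x)\le1/g+\epsilon$ and $F(x)\ge c\,l\,\theta(x)^2$.*

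*This holds even if all groups have exactly $g$ assets, $\Sigma$ is entrywise nonnegative with condition number at most $C$, and all assets have the same positive bounds, whose ratio is at most $C$.*

*Proof.* Take $\eta$ from (3.2) and apply the construction of Section 3.2 to the instances of Lemma 4.1. Since $A$ and $B$ are constants, it produces rational data in polynomial time. Lemmas 3.1 and 3.2 give the two cases. □

Thus, unless P = NP, no polynomial-time method always finds a portfolio with $\rho>1/g+\epsilon$, or with $F<c\,l\,\theta^2$, on instances where parity is feasible. This includes the methods of [3] combined with any polynomial-time restart strategy.

### 4.2 SOS relaxations

The next bound needs no complexity assumption. It relies on Tulsiani's extension [18] of the lower bounds of Grigoriev [11] and Schoenebeck [17], and on his method of carrying such bounds through reductions.

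Fix a prime $q\ge11$ and an integer $D\ge1$. Let $\mathcal V=[N]$ and $|\mathcal U|=DN$. Independently for each $u$, choose uniformly at random distinct neighbors $(v_{uj})_{j\in\mathbb F_q}$ and shifts $(s_{uj})_{j\in\mathbb F_q}\in\mathbb F_q^q$. The label sets are $\mathbb F_q^2$ and $\mathbb F_q$, and the edge $(u,v_{uj})$ carries the map

$$(\alpha_0,\alpha_1)\mapsto\alpha_0+\alpha_1j+s_{uj}.$$

Satisfying $u$ means that the labels of its neighbors lie in a random coset of a linear code whose dual has distance $3$. For such systems, the result of [18], also presented in [5], reads as follows in terms of functionals.

**Fact 4.1.** *There is $c_0=c_0(q,D)>0$ such that, with probability tending to $1$ as $N\to\infty$, there is a linear functional $\widetilde{\mathbb E}$, defined on the span of the functions of at most $c_0N$ coordinates of $\sigma\in\mathbb F_q^N$, with these properties:*

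1. *$\widetilde{\mathbb E}\,1=1$.*
2. *$\widetilde{\mathbb E}f^2\ge0$ if $f$ is a sum of functions of at most $c_0N/2$ coordinates each.*
3. *$\widetilde{\mathbb E}f=0$ if $f$ is a function of at most $c_0N$ coordinates, these include the neighbors of some $u$, and $f$ vanishes whenever $u$ is satisfied.*

**Theorem 4.2.** *For every $g\ge2$ and $\epsilon\in(0,1/4]$ there are constants $c,C>0$ and arbitrarily large instances, with the restrictions and the properties of case 2 in Theorem 4.1, such that*

$$\gamma_d=0\qquad\text{for all }4\le d\le cn .$$

*Proof.* Take $\eta$ from (3.2) and a prime $q\ge11$ with $q^2/\lceil\eta q\rceil!\le\eta/2$. We first check that the random instance is $\eta$-sound for suitable $D$.

Fix $\sigma$, and let $X_u\in[0,q^2]$ count the labels of $u$ with agreement at least $\eta$. These variables are independent. The number of edges on which a given label agrees is binomial with parameters $q$ and $1/q$. It is at least $t$ with probability at most $\binom qtq^{-t}\le1/t!$, so $X_u$ has mean at most $\eta/2$.

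By Hoeffding's inequality and a union bound over $\sigma$, condition (3.1) fails with probability at most

$$q^N\exp\big(-\eta^2DN/(2q^4)\big).$$

This tends to zero for a large constant $D$. For all large $N$ we can therefore fix an $\eta$-sound instance that admits the functional of Fact 4.1.

Apply the construction of Section 3.2. It has $n=\Theta(N)$ assets, and Lemma 3.2 gives the bounds on $\rho$ and $F$.

Suppose that $F-\gamma$ has the form (2.1), with $4\le d\le c_0N/(4q)$. Substitute the normalized portfolio $x(\sigma)/S$ from Lemma 3.1. Each of its coordinates depends on at most $q$ coordinates of $\sigma$.

The budget term vanishes identically. Each product of bound constraints becomes a nonnegative function of at most $qd$ coordinates, and is therefore the square of such a function. So (2.1) becomes a sum of squares $f^2$, where each $f$ is a sum of functions of at most $2qd$ coordinates. Property 2 of Fact 4.1 gives $\widetilde{\mathbb E}F(x(\sigma)/S)\ge\gamma$.

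On the other hand,

$$F=\sum_j(R_j-1)^2-\frac1l\Big(\sum_j(R_j-1)\Big)^2 .$$

By Lemma 3.1, $F(x(\sigma))$ is thus a sum of functions of at most $4q$ coordinates, each covered by property 3. Hence $\widetilde{\mathbb E}F(x(\sigma)/S)=S^{-4}\,\widetilde{\mathbb E}F(x(\sigma))=0$, and $\gamma\le0$. □

The DSOS, SDSOS and sequential relaxations of [3] use subcones of $\mathcal P_d$. On these instances, none of them certifies the absence of parity at degree $d\le cn$.

## 5 Limits for groups of at most two assets

Theorem 2.1 assumes nonnegative covariances and controls the group risks only from below. We show that neither restriction can be removed, and we determine the complexity of exact feasibility. In this section the bounds depend on the asset, and some weights are fixed by $a_i=b_i$.

Recall that $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems reducible in polynomial time to the existential theory of the reals. Abrahamsen, Adamaszek and Miltzow [1] prove that it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $\xi=1$, $\xi+\xi'=\xi''$ and $\xi\xi'=1$ has a solution with all variables in $[1/2,2]$.

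**Theorem 5.1.** *Consider long-only instances with positive definite $\Sigma$ and groups of at most two assets.*

1. *If negative covariances are allowed, it is NP-hard to distinguish $\rho^*=1$ from $\rho^*\le0$.*
2. *For entrywise nonnegative $\Sigma$ and any fixed integer $\Gamma\ge1$, it is NP-hard to distinguish $\rho^*=1$ from the case that $\max_jR_j>\Gamma\min_jR_j$ on all of $\mathcal X$.*
3. *For entrywise nonnegative $\Sigma$, deciding whether $\mathcal X$ contains a parity portfolio is $\exists\mathbb R$-complete.*

*Proof.* We again use unnormalized weights, with bounds $[0,1]$ unless stated otherwise, and we specify $x^T\Sigma x$ as a sum of squared terms. All three reductions use the following devices.

A *register* of length $M$ consists of $M$ assets, and its value is their average weight. Each of these assets has a term $x_i^2/4$. It is grouped with a partner $f\in[0,2]$ whose only term is $f^2$. The partner can make the group risk $1$ whenever the asset contributes a number in $[-3,1]$. When constructing portfolios, we give all assets of a register the same weight. A term whose coefficients on the register values do not depend on $M$ adds $O(1/M)$ to each asset's contribution. So for polynomially large $M$, all such terms together change that contribution by at most $1/4$.

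We add one uncorrelated singleton with weight fixed at $1$ and variance $1$. Parity then means that all risks equal $1$.

Finally, let the budget $S$ be $1$ plus the sum of all other upper bounds. Add a group $(s,f)\in[0,S]\times[0,1]$ with terms $s^2/S^2+f^2$. At risk $1$, its total weight takes every value in $[1,S]$, so it can always absorb the unused budget.

In each construction below, the squared terms vanish together only at $x=0$. Hence $\Sigma$ is positive definite.

*Part 1.* We reduce from 3SAT. Use a register $w_\lambda$ for each literal $\lambda$, and a register $w_0$ whose assets are fixed at $1$. For each variable, with literals $\lambda$ and $\bar\lambda$, add a group $(z,z')$ with terms

$$(z-4w_\lambda)^2+(z'-4w_{\bar\lambda})^2 .$$

For each clause, add a singleton $z$ with the term $(z+4\sum_\lambda w_\lambda-4w_0)^2$, where the sum is over its literals.

Given a satisfying assignment, set the registers to the truth values. In each variable group, put weight $1$ on the asset of the false literal and $0$ on the other. A clause with $t\ge1$ true literals has risk $z(z+4t-4)$, which equals $1$ for some $z\in(0,1]$. This gives parity.

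Conversely, suppose all risks are positive. Each variable then has a literal with $w_\lambda<1/4$. Each clause has $\sum_\lambda w_\lambda>3/4$, and hence a literal with $w_\lambda>1/4$. The literals with $w_\lambda>1/4$ are therefore consistent and satisfy the formula.

*Part 2.* We again reduce from 3SAT. Let $\Lambda=145\Gamma^3$ and $\kappa=1/(2\Gamma)$. For each variable, use a register $w$ of length $M$ for its positive literal and a register $w'$ of length $M^2$ for its negative literal. Add the term $(M/4)(w+\Lambda w')^2$. For each clause, add a singleton $z$ with the term $\kappa^{-1}(\sum_\lambda w_\lambda+\kappa z)^2$.

At the truth values of a satisfying assignment, the term of a variable adds $0$, $1/4$ or $\Lambda^2/(4M)$ to the contribution of a register asset. A clause has risk $z(t+\kappa z)$ with $t\ge1$. So parity is feasible for large $M$.

Conversely, suppose $\max_jR_j\le\Gamma\min_jR_j$. Then all risks lie in $[1/\Gamma,\Gamma]$. Each clause has a literal of value at least $1/(6\Gamma)$. Averaging over the groups of a positive register gives $\Lambda ww'\le4\Gamma$, so $w$ and $w'$ cannot both reach $1/(6\Gamma)$. The formula is therefore satisfiable.

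*Part 3.* Membership in $\exists\mathbb R$ is immediate. For hardness, we first show how to impose a linear equation $\ell(x)=c$ with $c\ge0$ and nonnegative coefficients $\ell_i$. Add a singleton $h$ fixed at $9$, with the term

$$\frac{(\ell(x)+h)^2}{9(c+9)} .$$

Its risk is $1$ exactly when $\ell(x)=c$. In that case the term adds $\ell_i/9$ to $(\Sigma x)_i$.

Now take a system of the form in [1]. Represent each variable as $\xi=2w$, where $w$ is a register with assets in $[1/4,1]$. Add a register $\bar w$ and impose $w+\bar w=1$. The equations $\xi=1$ and $\xi+\xi'=\xi''$ become $2w=1$ and $w+w'+\bar w''=1$.

For an equation $\xi\xi'=1$, add a singleton $z\in[1/2,2]$, a register $y$, and the term $(z+16y)^2/8$. Impose

$$z+2\bar w=2,\qquad z/8+2y+2\bar w'=15/8 .$$

These equations say that $z=\xi$ and $y=(8\xi'-1-\xi)/16$. The latter value lies in $[0,1]$ for all $\xi,\xi'\in[1/2,2]$. Their terms add $1/9+1/72=1/8$ to the entry of $\Sigma x$ for $z$, so the risk of $z$ is

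$$z\Big(\frac{z+16y}8+\frac18\Big)=\xi\xi' .$$

Parity is thus feasible exactly when the system has a solution. □

## 6 Concluding remarks

For long-only group risk parity with nonnegative covariances and a fixed group size $g$, the constant $1/g$ is the limit of both efficient optimization and low-degree certification. A second-order cone program and the first SOS relaxation attain it. Improving it is NP-hard, and it requires SOS degree linear in $n$. The global optimality observed in [3] therefore cannot be guaranteed for the group model with bounds, unless P = NP.

Our lower bounds use many groups, and those of Section 4 use both lower and upper bounds on the weights. We leave open the best factor for a fixed number of large groups, and for upper bounds alone.
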